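\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ITD}{\mathrm{ITD}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\1}{\mathbf{1}}

\title{Optimal Detection Rates for Distributed Two-Sample Testing:\\ A Minimax Theory for the Integrated Transportation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lin proposed a distributed two-sample test based on the Integrated Transportation Distance (ITD). Their main theorem states that it is consistent when the local sample sizes diverge. We determine, up to constants, the smallest ITD that any test can detect on the unit cube. The result holds for every order $p>1$, every dimension $d$, any number of clients, and arbitrary weights and sample sizes. The rate is attained by a permutation test in which clients send only scalar statistics. This test is consistent with just two observations per sample when the number of clients grows. In dimension $d=2p$, heterogeneous clients force a square-root logarithmic factor that is absent for a single client. In dimension $d=4p$ there is no logarithm, which also closes the remaining gap for non-private Wasserstein goodness-of-fit testing with $p>1$.
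\end{abstract}

\section{Introduction}

Suppose that $m$ observations are drawn from $\mu$ and, independently, $n$ are drawn from $\nu$. A test of $\mu=\nu$ has level $\alpha$ if it rejects with probability at most $\alpha$ whenever the two laws agree. It is consistent if its power tends to one whenever they differ. Consistency does not say how much data a given difference requires. That is measured by the \emph{minimax separation}: the least distance from the null beyond which some level-$\alpha$ test has a prescribed power against all alternatives.

\subsection{Two-sample testing across clients}

There are $K$ clients. Client $k$ holds $m_k$ observations from $P^k$ and $n_k$ from $Q^k$, and all observations are independent. The laws of different clients are unrelated. For weights $w_k>0$ with sum one, the problem is
\[
H_0:\ P^k=Q^k\text{ for all }k\qquad\text{versus}\qquad H_1:\ \ITD^p:=\sum_{k=1}^K w_kW_p^p(P^k,Q^k)>0,
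\]
where $W_p$ is the Wasserstein distance. Chen and Lin \cite{CL} calibrate the empirical value of $\ITD^2$ by permuting within clients. Their Theorem~6 states that the power tends to one as the common sample sizes $m,n\to\infty$, under equal weights, densities and fourth moments. It gives no rate and does not quantify the gain from additional clients.

Theorem~\ref{main} below gives the minimax separation for this problem, with a distributed test that attains it. With equal weights and common sizes $m\le n$, the rate depends on $K$ only through the effective sample size $m\sqrt K$. In particular, uniform consistency is possible exactly when $m\sqrt K\to\infty$.

\subsection{Related work}

For one client, multiscale Wasserstein tests were studied in \cite{Ba,Deng}. The sharpest results we know are those of Lee, Kim and Park \cite{LKP}, who also allow privacy constraints. They obtain exact rates for two-sample testing with $m\asymp n$, and for goodness-of-fit testing when $d\ne4p$. They also show that a logarithm is needed at $(d,p)=(4,1)$. Multiscale $U$-statistics were used for Wasserstein conditional independence testing in \cite{NWKB}.

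For many clients, \cite{CUH} gives an asymptotic test for univariate samples. De la Concha \cite{dlC} obtains minimax rates, up to logarithms, for separation in the maximum mean discrepancy of a fixed kernel. The dense rate there corresponds to our term $(m\sqrt K)^{-1/2}$. The dimension-dependent terms of our rate do not arise for that distance.

We borrow several tools. Weighting cells by held-out counts is due to \cite{DK}, and was applied within strata in \cite{CDKS}. Weights with exponent $2/3$ come from \cite{VV}. The paired statistic is that of \cite{Gretton}, and the second-moment analysis of permutation tests follows \cite{KBW}. The lower bound uses the perturbation of \cite{Paninski} and the idea of hiding light cells among heavy ones \cite{CDVV,BV}. Our additions are a stopping-time transport inequality, the kernel built on it, an allocation rule across clients, and a prior whose contributions cancel across scales.

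\section{A Multiscale Bound for the Optimal Transport Distance}

Fix $p>1$ and $d\ge1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p$ and $d$ unless stated otherwise. Distributions are on $[0,1]^d$ except in Corollary~\ref{cons}. As usual, $W_p^p(\mu,\nu)$ is the infimum of $\E|X-Y|^p$ over couplings of $\mu$ and $\nu$. By Kantorovich duality \cite[Thm 5.10]{Villani}, there are continuous $f,g$ with
\begin{equation}\label{dual}
f(x)-g(y)\le|x-y|^p\quad\text{for all }x,y,\qquad W_p^p(\mu,\nu)=\int f\,d\mu-\int g\,d\nu .
\end{equation}

Let $\Dc_j$ be the partition of $[0,1]^d$ into $L_j=2^{jd}$ dyadic cubes of side $h_j=2^{-j}$. A cube $A\in\Dc_j$ has level $j$, side $h_A=h_j$, volume $|A|$, and a set $\mathrm{ch}(A)\subset\Dc_{j+1}$ of children. Put $D_A=\sum_{A'\in\mathrm{ch}(A)}|\mu(A')-\nu(A')|$.

\begin{theorem}\label{transport}
For all $\mu,\nu$ and $J\ge1$, there is a partition $\Sc$ of $[0,1]^d$ into dyadic cubes of levels $1,\dots,J$ such that
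\begin{equation}\label{ineq}
W_p^p(\mu,\nu)+\sum_{S\in\Sc}h_S^p\nu(S)\lesssim h_J^p+\sum_{j<J}\sum_{A\in\Dc_j}h_A^p\beta_AD_A,
\qquad \beta_A=\sum_{S\in\Sc,\ S\subsetneq A}\Big(\frac{h_S}{h_A}\Big)^{p-1}\frac{|S|}{|A|}.
\end{equation}
Moreover, $0\le\beta_A\le1$ and $\sum_A\beta_A|A|\lesssim1$, the sum being over all levels.
\end{theorem}

The classical dyadic bound \cite{FG,WB} has $\beta_A=1$ and no second term on the left. We need the summability of $\beta_A|A|$ when $d=2p$, and the second term on the left when $d=4p$. The proof inserts a function between $f$ and $g$ by a Whitney-type decomposition. It is related in spirit to comparisons of $W_p^p$ with Zolotarev distances \cite{Rio,BB}. All proofs are in the appendix.

\section{The Separation Rate for the Integrated Transportation Distance}

The quantity $\ITD$ is the distance between kernels used in \cite{CL}, with a marginal that puts mass $w_k$ on client $k$. It is unchanged if a client exchanges its two laws. We may therefore assume $m_k\le n_k$. A \emph{design} is a list $(w_k,m_k,n_k)_{k\le K}$ with $2\le m_k\le n_k$.

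\begin{definition}
For $M,n\ge1$, let
\[
r(M,n)=M^{-1/2}+\begin{cases}
0,&d<2p,\\
(M\sqrt n)^{-1/2}\sqrt{\log(eM)},&d=2p,\\
M^{-2p/d}+(M\sqrt n)^{-p/d},&d>2p.
\end{cases}
\]
The \emph{rate} of a design is
\[
R=\sup\Big\{\sum_{k=1}^Kw_k\,r\big(m_k/\sqrt{\eta_k},\,n_k\big):\ \eta_k>0,\ \sum_{k=1}^K\eta_k=1\Big\}.
\]
\end{definition}

The number $\eta_k$ is the share of the total information assigned to client $k$. One allocation serves for both the test and the lower bound.

\begin{lemma}\label{alloc}
There are unique $\eta_1,\dots,\eta_K>0$ with sum one, and $R_0>0$, such that
\begin{equation}\label{fixed}
w_k\,r(M_k,n_k)=R_0\,\eta_k\quad\text{for all }k,\qquad\text{where }M_k=m_k/\sqrt{\eta_k}.
\end{equation}
They satisfy $R_0\le R\le2R_0$.
\end{lemma}

With equal weights and common sizes $m\le n$, uniqueness gives $\eta_k=1/K$, so that $R\asymp r(m\sqrt K,n)$.

\section{A minimax two-sample test for distributed learning}

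\subsection{Motivation}

The empirical ITD cannot attain the rate $R$ in general. Fix $m<n$, and at every client take $P^k=\delta_0$ and $Q^k=(1-q)\delta_0+q\delta_1$ on the line. The local empirical cost has mean $q$. After a random permutation its mean is $2nq/(m+n)+O(q^2)$, which is larger when $q$ is small. By the law of large numbers, the power of the test of \cite{CL} against this fixed alternative tends to zero as $K\to\infty$, although $R\to0$. We therefore keep their division of work between clients and server, but change the local statistic.

The condition $m_k\ge2$ cannot be dropped. Suppose every $m_k=1$, let $Q^k=(\delta_0+\delta_1)/2$, and choose each $P^k\in\{\delta_0,\delta_1\}$ by a fair coin. Then $\ITD^p=1/2$, yet the data have exactly a null law.

\subsection{The local statistic}

Fix a client and drop the index $k$. It has observations $X_i\sim\mu$ and $Y_i\sim\nu$, and the number $M\ge m$ from \eqref{fixed}. It retains at most $\lfloor M^2\rfloor$ of the $Y_i$. In this subsection $n$ denotes the number retained, so $m\le n\le M^2$. This changes $r=r(M,n)$ by at most a constant factor.

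Let $s=\max\{2,\lfloor m/2\rfloor\}$. The pairs $(X_i,Y_i)_{i\le s}$ are used for testing. The remaining $Y_i$ are held out and define
\[
\hat\nu=\frac1n\sum_{s<i\le n}\delta_{Y_i},\qquad \tilde\nu(A)=\hat\nu(A)+|A|+\frac1n,\qquad \rho_A=\frac{\hat\nu(A)}{|A|}.
\]
Let $J$ be the least integer with $L_J\ge M\sqrt n$. If $d\ne4p$, put $J_*=0$. If $d=4p$, let $J_*$ be the largest integer with $L_{J_*}\le\max\{1,n^2/M^2\}$. In either case $L_{J_*}\le n$ and $J_*\le J$. Set
\[
\ell_j=\min\{L_j,n\},\qquad a_j=\frac{h_j^p\ell_j^{1/4}}{\sqrt M},\qquad a_j'=\frac{h_j^pL_j^{1/2}}{\sqrt M\,n^{1/4}},\qquad z_j=2^{-(J_*-j)(p-1)/4}.
\]
For $A\in\Dc_j$ with $j<J$, define the weight
\[
v_A=\frac{M\tau_j}{\sqrt{\ell_j}\;\tilde\nu(A)},\qquad
\tau_j=\begin{cases}z_j,&j<J_*,\\ a_j/r+(a_j'/r)^2,&j\ge J_*.\end{cases}
\]
A second weight, needed only when $d=4p$, emphasizes cubes in which $\hat\nu$ has holes. Put $v_A'=0$ for $j\ge J_*$. For $j<J_*$, put
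\[
v_A'=\frac{M\omega_A}{|A|^{1/2}(\rho_A+z_j)^{2/3}},\qquad
\omega_A=\begin{cases}1,&\rho_A<z_j,\\[2pt]
\displaystyle\sum_{i=1}^{J_*-j}2^{-i(p-1)}\sum_{\substack{S\in\Dc_{j+i},\ S\subset A\\ \rho_S<\rho_A/2}}\frac{|S|}{|A|},&\rho_A\ge z_j.\end{cases}
\]
The local kernel and the associated signal are
\[
\kappa(x,y)=\sum_{j<J}\sum_{A\in\Dc_j}(v_A+v_A')\sum_{A'\in\mathrm{ch}(A)}\1_{A'}(x)\1_{A'}(y),\qquad
\theta=\iint\kappa\,d(\mu-\nu)\,d(\mu-\nu)\ge0 .
\]
For $\sigma\in\{-1,1\}^s$, the local statistic is
\[
U(\sigma)=\frac1{s(s-1)}\sum_{i\ne l}\sigma_i\sigma_lH_{il},\qquad
H_{il}=\kappa(X_i,X_l)+\kappa(Y_i,Y_l)-\kappa(X_i,Y_l)-\kappa(Y_i,X_l).
\]
Changing the sign $\sigma_i$ has the same effect as exchanging $X_i$ and $Y_i$. The next lemma contains what we need about $\kappa$. Write $\|\kappa\|_\pi^2=\iint\kappa^2\,d\pi\,d\pi$.

\begin{lemma}\label{kernel}
For all $\mu,\nu$, there is a function $\xi\ge0$ of the held-out observations, with $\E\xi\lesssim1$, such that
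\[
\text{\rm(a)}\ \ \|\kappa\|_\infty\lesssim M^2,\qquad
\text{\rm(b)}\ \ \E\|\kappa\|_\nu^2\lesssim M^2,\qquad
\text{\rm(c)}\ \ W_p^p(\mu,\nu)\lesssim r\,(1+\xi+\theta).
\]
\end{lemma}

\subsection{Calibration by permutation}\label{proc}

Fix $\alpha\in(0,1)$ and an integer $B\ge1/\alpha-1$.
\begin{enumerate}
\item The server solves \eqref{fixed} and sends $\eta_k$ to client $k$.
\item Client $k$ builds its kernel and computes $U_{k,0}=U(1,\dots,1)$.
\item It evaluates $U$ at $B$ independent uniform sign vectors, obtaining $U_{k,1},\dots,U_{k,B}$, and sends all $B+1$ numbers to the server.
\item The server forms $T_b=\sum_k\eta_kU_{k,b}$ for $b=0,\dots,B$.
\item It rejects $H_0$ if $1+\#\{b\ge1:T_b\ge T_0\}\le\alpha(B+1)$.
\end{enumerate}

\textbf{Time complexity.} Each observation lies in one cube per level, and $U(\sigma)$ can be computed from signed cell counts. Client $k$ therefore needs $O((n_k+Bm_k)\log(eM_k))$ arithmetic operations. Steps 4 and 5 need $O(KB)$.

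\subsection{Theoretical properties}

\begin{theorem}\label{main}
Let $p>1$ and $d\ge1$. For every design, and for distributions on $[0,1]^d$, the following hold.
\begin{enumerate}
\item[\rm(i)] The test of Section~\ref{proc} has level $\alpha$. Under every alternative,
\[
\Pb(H_0\text{ is rejected})\ge1-C_{p,d}\Big(\frac{R}{\alpha\,\ITD^p}\Big)^{1/2}.
\]
\item[\rm(ii)] For each $\delta>0$ there is $c=c(p,d,\delta)>0$ with the following property. Every level-$\alpha$ test, even one that sees all the raw data, has power at most $\alpha+\delta$ at some alternative with densities and $\ITD^p\ge cR$.
\end{enumerate}
\end{theorem}

Thus the minimax separation in $\ITD^p$ is of order $R$, and keeping the data on the clients costs only a constant factor.

For data in $\mathbb R^d$, apply the test after mapping each coordinate by $t\mapsto\frac12+\frac1\pi\arctan t$.

\begin{corollary}\label{cons}
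Consider a sequence of designs, and let $\Gamma=\sum_kw_k^{4/3}m_k^{-2/3}$. Suppose $\Gamma\to0$. Then, for all $q>p$, $\varepsilon>0$ and $C_0<\infty$, the power tends to one uniformly over distributions on $\mathbb R^d$ with
\[
\ITD\ge\varepsilon,\qquad\sum_kw_k\int|x|^q\,d(P^k+Q^k)\le C_0 .
\]
If $\Gamma\not\to0$, then for some $\varepsilon>0$ no level-$\alpha$ tests are uniformly consistent against $\ITD\ge\varepsilon$, even on $[0,1]^d$.
\end{corollary}

In the setting of \cite[Thm 6]{CL}, $p=2$ and $\Gamma=(Km^2)^{-1/3}$. The corollary needs no densities, accepts any moment above the second, and allows $m=n=2$. When $K$ diverges, the discussion in \cite{CL} presumes that the distance stays above a positive constant. We have made this explicit, along with the uniformity of the moment bound.

\section{Illustrations}

\subsection{Balanced and unbalanced designs}

For $p=2$, equal weights and $m_k=n_k=n$, Theorem~\ref{main} gives the following rates.
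\begin{center}
\begin{tabular}{ll}
\toprule
Dimension & Minimax separation in $\ITD^2$\\
\midrule
$d\le3$ & $K^{-1/4}n^{-1/2}$\\
$d=4$ & $K^{-1/4}n^{-1/2}+K^{-1/4}n^{-3/4}\sqrt{\log(eK)}$\\
$d\ge5$ & $K^{-1/4}n^{-1/2}+(Kn^3)^{-1/d}$\\
\bottomrule
\end{tabular}
\end{center}
For a general design, H\"older's inequality evaluates the supremum defining $R$. If $d<2p$, then $R=\Gamma^{3/4}$. If $d>2p$, then
\[
R\asymp\Gamma^{3/4}+\big\|(w_km_k^{-2p/d})_k\big\|_{d/(d-p)}+\big\|(w_k(m_k^2n_k)^{-p/(2d)})_k\big\|_{2d/(2d-p)} .
\]

\subsection{Goodness of fit in the critical dimension}

To test whether $m$ observations come from a known $\nu$, simulate $m^2$ observations from $\nu$ and take $K=1$. When $d=4p$, Theorem~\ref{main}(i) gives separation of order $m^{-1/2}$ in $W_p^p$, uniformly in $\nu$. The first construction in Appendix~\ref{lower} uses a fixed $\nu$, so this order is optimal. Hence the logarithm found in \cite{LKP} at $p=1$ is absent for every $p>1$.

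\section{Conclusion}

On the cube, the minimax separation for distributed two-sample testing in ITD is now known for all designs and all $p>1$. It is attained by a permutation test with near-linear local cost. We have not treated $p=1$, where \cite{LKP} shows that the formula must change in dimension four. We have also not optimized the constants or the dependence on the error probabilities. Sharp rates under moment conditions, or under formal differential privacy, are left for future work.

\appendix

\section{Proofs of Theorem~\ref{transport} and Lemma~\ref{alloc}}

\begin{proof}[Proof of Theorem~\ref{transport}]
Take $f,g$ from \eqref{dual}, and write $f_A=\sup_Af$ and $g_A=\inf_Ag$. Call $A$ \emph{slack} if $f_A+h_A^p\le g_A$. The unit cube is not slack, since $W_p^p\ge0$. Subdivide it repeatedly, stopping at slack cubes and at level $J$. Let $\Sc$ be the resulting partition.

For $S\in\Sc$ with parent $\hat S$, put $u_S=\min\{f_{\hat S},\,g_S-h_S^p\}$, and let $u=\sum_Su_S\1_S$. Since $\hat S$ is not slack,
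\begin{equation}\label{sandwich}
g_{\hat S}-h_{\hat S}^p\le u_S\le f_{\hat S}.
\end{equation}
On $S$ we have $u\le g-h_S^p$. If $S$ is slack, then $f\le u$ on $S$. Otherwise $S$ has level $J$, and \eqref{dual} gives $f\le u+Ch_J^p$ on $S$. Hence
\begin{equation}\label{insert}
W_p^p(\mu,\nu)+\sum_{S\in\Sc}h_S^p\nu(S)\le Ch_J^p+\int u\,d(\mu-\nu).
\end{equation}

If $S,S'\in\Sc$ touch, then \eqref{sandwich} and \eqref{dual} give $|u_S-u_{S'}|\lesssim\max\{h_S,h_{S'}\}^p$. Charge each interface to the larger of its two cubes. The total variation of $u$ in the interior of a dyadic cube $A$ then satisfies
\[
|Du|(\operatorname{int}A)\lesssim\sum_{S\in\Sc,\ S\subsetneq A}h_S^{p+d-1}=h_A^{p-1}|A|\beta_A .
\]
Let $\bar u_A$ be the Lebesgue mean of $u$ on $A$. The Poincar\'e inequality for functions of bounded variation states that $\int_A|u-\bar u_A|\le C_d\,h_A|Du|(\operatorname{int}A)$ \cite[Thm 3.44]{AFP}. Thus $|\bar u_{A'}-\bar u_A|\lesssim h_A^p\beta_A$ for $A'\in\mathrm{ch}(A)$. Substituting
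\[
u=\bar u_{[0,1]^d}+\sum_{j<J}\sum_{A\in\Dc_j}\sum_{A'\in\mathrm{ch}(A)}(\bar u_{A'}-\bar u_A)\1_{A'}
\]
into \eqref{insert} proves \eqref{ineq}. Finally, $\beta_A\le1$ because the cubes of $\Sc$ are disjoint, and
\[
\sum_A\beta_A|A|\le\sum_{S\in\Sc}|S|\sum_{i\ge1}2^{-i(p-1)}\lesssim1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{alloc}]
On $(0,1]$, the function $r_k(\eta)=r(m_k/\sqrt\eta,n_k)$ is continuous and nondecreasing, and $r_k(\eta)/\eta$ decreases strictly from $+\infty$. For $t\ge\max_kw_kr_k(1)$, the equation $w_kr_k(\eta)=t\eta$ therefore has a unique solution $\eta_k(t)\in(0,1]$. The sum of these solutions decreases continuously and strictly from a value at least one to zero. It equals one at a unique $t=R_0$. Summing \eqref{fixed} gives $R_0\le R$. For any other allocation $\eta'$, the two monotonicity properties give $r_k(\eta_k')\le r_k(\eta_k)(1+\eta_k'/\eta_k)$. Hence $R\le2R_0$.
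\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma~\ref{kernel}]
\emph{Step 1: the level weights.} We claim that
\begin{equation}\label{tau}
\sum_{j<J}\tau_j\lesssim1 .
\end{equation}
Clearly $\sum_{j<J_*}z_j\lesssim1$. Since $L_j<M\sqrt n\le M^2$ for $j<J$, in each of the three cases defining $r$ we have
\[
\sum_{j<J}(a_j')^2=(M\sqrt n)^{-1}\sum_{j<J}L_j^{1-2p/d}\lesssim r^2 .
\]
It remains to show $\sum_{j\ge J_*}a_j\lesssim r$. If $d<4p$, this sum is $\lesssim M^{-1/2}$. If $d>4p$, it is $\lesssim M^{-1/2}n^{1/4-p/d}\le(M\sqrt n)^{-p/d}$, because $n\le M^2$. If $d=4p$, then $n/L_{J_*}\le2^dM^2/n$, and the sum is
\[
\lesssim M^{-1/2}\big(1+\log(n/L_{J_*})\big)\lesssim M^{-1/2}(M^2/n)^{1/8}=(M\sqrt n)^{-1/4}.
\]

\emph{Step 2: holes are summable.} We have $\omega_A\lesssim1$, and we claim that
\begin{equation}\label{holes}
\sum_{j<J_*}\sum_{A\in\Dc_j}\omega_A|A|(\rho_A+z_j)^{2/3}\lesssim1 .
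\end{equation}
Cubes with $\rho_A<z_j$ contribute $\lesssim\sum_{j<J_*}z_j^{2/3}\lesssim1$. For the others, let $F_j=\sum_{A\in\Dc_j}|A|\rho_A^{2/3}$, which lies in $[0,1]$ by Jensen's inequality. Strict concavity gives $t^{2/3}\le1+\frac23(t-1)-c\1\{t<1/2\}$ for $t\ge0$. Apply this with $t=\rho_S/\rho_A$ and average over the cubes $S\subset A$ of level $j+i$. The linear term vanishes, so
\[
c\sum_{A\in\Dc_j}\rho_A^{2/3}\sum_{\substack{S\in\Dc_{j+i},\ S\subset A\\ \rho_S<\rho_A/2}}|S|\le F_j-F_{j+i}.
\]
The right side sums over $j$ to at most $i$. Since $\sum_ii2^{-i(p-1)}<\infty$, \eqref{holes} follows.

\emph{Step 3: proof of (a).} Since $\tilde\nu(A)\ge1/\ell_j$, we have $v_A\le M\tau_j\sqrt{\ell_j}\le M^2\tau_j$. For $j<J_*$ we have $v_A'\lesssim\bar v_j:=ML_j^{1/2}z_j^{-2/3}$. As $d=4p$ in that case, $\bar v_{j+1}\ge2\bar v_j$, and $\bar v_{J_*}\le M\sqrt n\le M^2$. Summing over levels and using \eqref{tau} proves (a).

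\emph{Step 4: proof of (b).} Let $e_A=(\nu(A)-4\hat\nu(A))_+$. If $n\ge4$, at least $n/2$ observations are held out, and Chernoff's bound gives $\E e_A^2\le\nu(A)^2e^{-n\nu(A)/16}$. The case $n\le3$ being trivial, we obtain
\begin{equation}\label{excess}
\nu(A)^2\le32\hat\nu(A)^2+2e_A^2,\qquad\E e_A^2\lesssim\min\{n^{-2},\nu(A)/n\}.
\end{equation}
At most $\ell_j$ cubes of $\Dc_j$ have $\hat\nu(A)>0$, and $\tilde\nu(A)\ge\max\{\hat\nu(A),1/n\}$. Hence $\E\sum_{A\in\Dc_j}\nu(A)^2/\tilde\nu(A)^2\lesssim\ell_j$, that is, $\E\sum_{A\in\Dc_j}v_A^2\nu(A)^2\lesssim M^2\tau_j^2$. By Minkowski's inequality and \eqref{tau}, the part of $\kappa$ with weights $v_A$ satisfies (b).

The part with weights $v_A'$ has squared norm at most $2\sum_{S\subseteq A}v_A'v_S'\nu(S)^2$, where $S$ and $A$ range over dyadic cubes. Split $\nu(S)^2$ by \eqref{excess}. The terms with $e_S^2$ have total expectation $\lesssim n^{-2}\sum_{j<J_*}L_j\bar v_j^2\lesssim M^2$. For the other terms,
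\[
\sum_{S\subseteq A}v_S'\hat\nu(S)^2\lesssim M\sum_{S\subseteq A}|S|^{1/6}\hat\nu(S)^{4/3}\lesssim M|A|^{1/6}\hat\nu(A)^{4/3}=M|A|^{3/2}\rho_A^{4/3}.
\]
After multiplication by $v_A'$, this is $\lesssim M^2\omega_A|A|\rho_A^{2/3}$. Now \eqref{holes} proves (b).

\emph{Step 5: proof of (c).} Take $\Sc$ and $\beta_A$ from Theorem~\ref{transport}. We have $h_J^p\le r$ and $\sum_A(v_A+v_A')D_A^2\le2^d\theta$. The arithmetic--geometric mean inequality turns \eqref{ineq} into
\begin{equation}\label{amgm}
W_p^p(\mu,\nu)+\sum_{S\in\Sc}h_S^p\nu(S)\lesssim r+r\theta+\frac\Sigma r,\qquad\Sigma=\sum_{j<J}\sum_{A\in\Dc_j}\frac{h_A^{2p}\beta_A^2}{v_A+v_A'} .
\end{equation}
For $j\ge J_*$, use $\sum_{A\in\Dc_j}\beta_A^2\tilde\nu(A)\le2+(L_j/n)\sum_{A\in\Dc_j}\beta_A|A|$. Level $j$ then contributes to $\Sigma$ at most
\[
\frac1{\tau_j}\Big(2a_j^2+(a_j')^2\sum_{A\in\Dc_j}\beta_A|A|\Big)\le2ra_j+r^2\sum_{A\in\Dc_j}\beta_A|A| .
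\]
By Step 1 and Theorem~\ref{transport}, these contributions total $\lesssim r^2$. If $J_*=0$, this proves (c) with $\xi=0$.

Now let $J_*\ge1$, so that $d=4p$. Let $\Sc_*$ consist of the cubes of $\Sc$ of level at most $J_*$. For $A\in\Dc_j$ with $j<J_*$, put
\[
\Ec=\sum_{S\in\Sc_*}h_S^p\hat\nu(S),\qquad
\gamma_A=\sum_{\substack{S\in\Sc_*,\ S\subsetneq A\\ \rho_S\ge\rho_A/2}}\Big(\frac{h_S}{h_A}\Big)^{p-1}\frac{|S|}{|A|}\le1 .
\]
If $\rho_A<z_j$, then $\beta_A\le\omega_A$. Otherwise $\beta_A\le\omega_A+\gamma_A+z_j^4$, where $z_j^4$ accounts for $\Sc\setminus\Sc_*$. In the latter case we also have
\[
\frac{h_A^{2p}}{v_A}=\frac{\tilde\nu(A)}{Mz_j}\le\frac{3\hat\nu(A)}{Mz_j^2}.
\]
Use $v_A'$ and \eqref{holes} for the terms $\omega_A$, and use $v_A$ for the others. The levels $j<J_*$ then contribute to $\Sigma$ at most a constant times
\begin{equation}\label{coarse}
\frac1M+\frac1M\sum_{j<J_*}z_j^{-2}\Big(z_j^4+\sum_{A\in\Dc_j}\gamma_A\hat\nu(A)\Big).
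\end{equation}
Each cube $S$ counted in $\gamma_A$ satisfies $\hat\nu(A)|S|/|A|\le2\hat\nu(S)$. Jensen's inequality therefore gives $\sum_{A\in\Dc_j}\gamma_A^{p/(p-1)}\hat\nu(A)\le2\Ec/h_j^p$. By H\"older's inequality and $h_{J_*}^p\ge n^{-1/4}\ge r/3$,
\[
\sum_{A\in\Dc_j}\gamma_A\hat\nu(A)\le(2\Ec/h_j^p)^{1-1/p}\lesssim z_j^4(\Ec/r)^{1-1/p}.
\]
Insert this into \eqref{coarse} and use $1/M\le r^2$. We obtain $\Sigma\lesssim r^2\big(1+(\Ec/r)^{1-1/p}\big)$. By \eqref{amgm} and Young's inequality,
\[
W_p^p(\mu,\nu)+\sum_{S\in\Sc}h_S^p\nu(S)\le Cr(1+\theta)+\Ec/2 .
\]
Moreover,
\[
\Ec\le2\sum_{S\in\Sc}h_S^p\nu(S)+r\xi,\qquad\xi:=\frac1r\sum_{j=1}^{J_*}h_j^p\sum_{A\in\Dc_j}(\hat\nu(A)-2\nu(A))_+ .
\]
The sums over $\Sc$ cancel, which gives (c).

It remains to bound $\E\xi$. The inequality $(x-a)_+\le x^2/(4a)$, with $x=\hat\nu(A)-\E\hat\nu(A)$ and $a=\nu(A)$, gives $\E(\hat\nu(A)-2\nu(A))_+\le1/(4n)$. Hence $\E\xi\lesssim L_{J_*}^{3/4}/(nr)\le n^{1/2}M^{-3/2}/r\le1$.
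\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Condition on all held-out observations. Under $H_0$, exchanges within pairs preserve the law of the data. So $T_0,\dots,T_B$ are exchangeable and the test has level $\alpha$; see \cite{HG}.

For the power, first consider one client and put $G=\|\kappa\|_{\mu+\nu}$. Write $\kappa=\sum_Ac_A\1_{A\times A}$ with $c_A\ge0$. Then $G^2=\sum_{A,A'}c_Ac_{A'}[(\mu+\nu)(A\cap A')]^2$. Intersecting dyadic cubes are nested, and $(x+y)^2\le8y^2+2(x-y)^2$. Therefore
\begin{equation}\label{G}
G^2\le8\|\kappa\|_\nu^2+4\|\kappa\|_\infty\theta .
\end{equation}
We have $\E H_{12}=\theta$ and $\E H_{12}^2\le4G^2$. Let $\Phi=(\sqrt{c_A}\1_A)_A$ and $\Delta=\int\Phi\,d(\mu-\nu)$, so that $|\Delta|^2=\theta$. The matrix $\int\Phi\Phi^\top d(\mu+\nu)$ has Frobenius norm $G$. Hence $\E[H_{12}\mid X_1,Y_1]=\langle\Phi(X_1)-\Phi(Y_1),\Delta\rangle$ has variance at most $G\theta$. Since $s\ge m/3$, Hoeffding's variance formula gives
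\[
\operatorname{Var}U(1,\dots,1)\le\frac{4G\theta}s+\frac{8G^2}{s(s-1)}\lesssim\frac{G\theta}m+\frac{G^2}{m^2}.
\]
For uniform signs, $U(\sigma)$ has mean zero and variance $2\E H_{12}^2/(s(s-1))\lesssim G^2/m^2$.

Now restore the index $k$, and put
\[
\Theta=\sum_k\eta_k\theta_k,\qquad V=\sum_k\frac{\eta_k^2G_k^2}{m_k^2}=\sum_k\frac{\eta_kG_k^2}{M_k^2},\qquad
\Xi=\sum_k\eta_k\Big(1+\xi_k+\frac{\|\kappa_k\|_{Q^k}^2}{M_k^2}\Big).
\]
The clients are independent, and $\eta_kG_k/m_k\le\sqrt V$. So, still conditionally,
\[
\E T_0=\Theta,\qquad\operatorname{Var}T_0\lesssim V+\Theta\sqrt V,\qquad\E T_b^2\lesssim V\quad(b\ge1).
\]
Lemma~\ref{kernel}, \eqref{fixed} and \eqref{G} give $\ITD^p\le C_1R(\Xi+\Theta)$ and $V\lesssim\Xi+\Theta$. Unconditionally, $\E\Xi\lesssim1$.

Let $t=\ITD^p/(2C_1R)$. We may assume $\alpha t\ge1$, since otherwise the claim is trivial. Outside an event of probability $\lesssim1/t$, we have $\Xi\le t$, and hence $\Theta\ge t$ and $V\lesssim\Theta$. Chebyshev's inequality then bounds the conditional probabilities:
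\[
\Pb(T_0\le\Theta/2)\lesssim t^{-1/2},\qquad\Pb(T_b>\Theta/2)\lesssim t^{-1}\quad(b\ge1).
\]
If $T_0>\Theta/2$ and the test does not reject, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of $T_1,\dots,T_B$ exceed $\Theta/2$. By Markov's inequality this has probability $\lesssim(\alpha t)^{-1}$. The total error is $\lesssim(\alpha t)^{-1/2}$.
\end{proof}

\section{Proof of the lower bound}\label{lower}

Let $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$. The metric $H$ bounds the difference between the probabilities of any event, and does not increase under Markov kernels. Its square is subadditive over products, and is at most the $L^1$ distance and the $\chi^2$ divergence. The symbols introduced below are local to this section.

\begin{lemma}\label{priors}
Let $2\le m\le n$, $\eta\in(0,1]$, $M=m/\sqrt\eta$ and $\delta\in(0,1)$. There are priors $\Pi_0,\Pi_1$ on pairs $(\mu,\nu)$ with densities, and $c_\delta=c(p,d,\delta)>0$, such that:
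\begin{enumerate}
\item $\mu=\nu$ under $\Pi_0$;
\item $W_p^p(\mu,\nu)\ge c_\delta\,r(M,n)$ with $\Pi_1$-probability at least $1-\delta$;
\item the two mixtures of $\mu^{\otimes m}\otimes\nu^{\otimes n}$ satisfy $H^2\le\delta\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat the largest term of $r$. Let $\Bc_j$ be the partition of the cube into $2^j$ boxes obtained by halving the coordinates in cyclic order. Their sides are $\asymp2^{-j/d}$. Each $A\in\Bc_j$ has two halves $A^+,A^-\in\Bc_{j+1}$. Let $U_A$ be the uniform law on $A$, and let $\sigma_A$ be independent uniform signs.

\emph{Step 1: the terms $M^{-1/2}$ and $M^{-2p/d}$.} For $A\in\Bc_j$, shrink each half $A^\pm$ about its centre by a factor of two. Let $\nu$ spread mass $2^{-j-1}$ uniformly on each shrunken half. Under $\Pi_1$, let $\mu$ spread mass $(1\pm\varepsilon\sigma_A)2^{-j-1}$ there instead. Mass $\varepsilon/2$ must move between shrunken halves, so $W_p^p\gtrsim\varepsilon2^{-jp/d}$. With an independent copy $\sigma'$ of the signs,
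\[
1+\chi^2=\E\Big(1+\varepsilon^22^{-j}\sum_A\sigma_A\sigma_A'\Big)^m\le\exp(m^2\varepsilon^42^{-j-1}).
\]
Take $j=0$ and $\varepsilon^4=\delta/M^2$, or take $j=\lceil2\log_2M\rceil$ and $\varepsilon^4=\delta$. In both cases $\chi^2\le\delta\eta$, and we obtain the two terms.

\emph{Step 2: a perturbation at a hidden scale.} Fix integers $j_0\ge0$ and $I\ge1$, and a number $v>0$. For $j_0\le j<j_0+I$, put $\varepsilon_j=\sqrt{v2^j}$. Put also
\[
\bar\varepsilon=\varepsilon_{j_0+I-1}-\varepsilon_{j_0},\qquad\zeta=m^2nv^2,\qquad\zeta'=m^4v^22^{-j_0}.
\]
The parameters will be chosen so that
\begin{equation}\label{cond}
\max\{Inv,\ I^3\zeta,\ In\bar\varepsilon,\ \zeta',\ \varepsilon_{j_0+I-1}\}\le1,\qquad2^{j_0}\ge256n/\delta .
\end{equation}
Draw a Poisson number $N$, with mean $64n$, of independent \emph{masks} $A_1,\dots,A_N$. Each mask is a uniformly chosen box of a random level $i\in\{j_0,\dots,j_0+I\}$. Level $i$ has probability $\frac1{2(I+1)}+\frac14\1\{i\in\{j_0,j_0+I\}\}$. Independently, draw $j$ uniformly from $\{j_0,\dots,j_0+I-1\}$, and set
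\[
\nu^\circ=\frac1n\sum_{l\le N}U_{A_l}+\varepsilon_j2^{-j}\sum_{A\in\Bc_j}U_A .
\]
Under the null, let $\mu^\circ=\nu^\circ$. Under the alternative, obtain $\mu^\circ$ by replacing $U_A$ with $U_{A^{\sigma_A}}$ in the second sum. Both measures have mass $Z=N/n+\varepsilon_j$.

Suppose first that we observe independent Poisson processes of $X$-points and $Y$-points, with intensities $m\mu^\circ$ and $n\nu^\circ$. Let $\mathbb P_0,\mathbb P_1$ be the two mixture laws. Steps 3 and 4 show that
\begin{equation}\label{hell}
H^2(\mathbb P_0,\mathbb P_1)\lesssim\zeta/I^2+\zeta' .
\end{equation}

\emph{Step 3: reduction to clusters.} Finite signed measures on finite point configurations form a commutative Banach algebra. The product is convolution under superposition, and the norm is total variation. For a finite positive measure $\Lambda$ on configurations, $\Poi(\Lambda)=\exp(\Lambda-\|\Lambda\|)$ is the law of the superposition of a Poisson process of clusters with intensity $\Lambda$.

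Let $\mathsf x$ and $\mathsf y$ be the laws of one uniform $X$-point and one uniform $Y$-point. Let $\mathsf k_i$ be the law of two $X$-points drawn independently and uniformly in one random box of $\Bc_i$. A mask produces Poisson numbers of $X$- and $Y$-points, with means $m/n\le1$ and $1$. So the masks together produce $\Poi(\Lambda)$, where
\[
\Lambda=\lambda_x\mathsf x+\lambda_y\mathsf y+\sum_{i=j_0}^{j_0+I}\lambda_i\mathsf k_i+\Lambda',\qquad\Lambda'\ge0 .
\]
Since $64e^{-2}>8$,
\begin{equation}\label{rates}
\lambda_x\ge8m,\qquad\lambda_y\ge8n,\qquad\lambda_i\ge\frac{m^2}{nI},\qquad\lambda_{j_0},\ \lambda_{j_0+I}\ge\frac{m^2}n .
\end{equation}

Given $j$, the null law is $\Poi(\Lambda_j)$ with $\Lambda_j=\Lambda+\varepsilon_j(m\mathsf x+n\mathsf y)$. Regard $\psi_A=(U_{A^+}-U_{A^-})/2$ as a signed measure on configurations with one $X$-point. It has mass zero and norm one, and $U_{A^{\sigma_A}}=U_A+\sigma_A\psi_A$. Averaging over the signs, the alternative law given $j$ is
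\[
\Poi(\Lambda_j)\prod_{A\in\Bc_j}\cosh(t\psi_A),\qquad t=m\varepsilon_j2^{-j}.
\]
Here $2^jt^4\le\zeta'\le1$. The power series of $\log\cosh$ has radius $\pi/2$, so $\cosh(t\psi_A)=\exp(t^2\psi_A^2/2+\mathsf e_A)$ with $\|\mathsf e_A\|\lesssim t^4$. Also $\psi_A^2=\frac12(U_{A^+}^2+U_{A^-}^2)-U_A^2$, which gives
\[
\sum_{A\in\Bc_j}\tfrac12t^2\psi_A^2=\tfrac12m^2v\,(\mathsf k_{j+1}-\mathsf k_j).
\]
By \eqref{rates} and $Inv\le1$, the measure $\Lambda_j^*=\Lambda_j+\frac12m^2v(\mathsf k_{j+1}-\mathsf k_j)$ has nonnegative coefficients. The alternative law given $j$ is thus the probability law $\Poi(\Lambda_j^*)$ multiplied by $\exp(\sum_A\mathsf e_A)$. Writing $\mathbb P_1^*=I^{-1}\sum_j\Poi(\Lambda_j^*)$, we obtain $\|\mathbb P_1-\mathbb P_1^*\|\le e^{C\zeta'}-1\lesssim\zeta'$.

\emph{Step 4: cancellation across scales.} The laws $\mathbb P_0$ and $\mathbb P_1^*$ are images, under one Markov kernel, of the laws of the numbers of clusters of types $\mathsf x,\mathsf y,\mathsf k_{j_0},\dots,\mathsf k_{j_0+I}$. Given $j$, these numbers are independent Poisson variables. Let $\bar\lambda$ be their mean vector under the null with $j=j_0$. For general $j$, the mean vector is $\bar\lambda+a_j$ under the null and $\bar\lambda+a_j+u_j$ under the alternative. In terms of the coordinate vectors $e_x,e_y,e_i$,
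\[
a_j=(\varepsilon_j-\varepsilon_{j_0})(me_x+ne_y),\qquad u_j=\tfrac12m^2v\,(e_{j+1}-e_j).
\]
Put $\langle a,a'\rangle=\sum_la(l)a'(l)/\bar\lambda(l)$. Let $\mathcal L_a$ be the likelihood ratio of mean $\bar\lambda+a$ to mean $\bar\lambda$. Under mean $\bar\lambda$, we have $\E\mathcal L_a\mathcal L_{a'}=e^{\langle a,a'\rangle}$. Moreover, $\mathcal L_{a_j}\ge e^{-2n\bar\varepsilon}\ge e^{-2}$ and $\langle a_j,u_{j'}\rangle=0$. Hence
\[
H^2(\mathbb P_0,\mathbb P_1^*)\le e^2\,\E\Big(\frac1I\sum_j(\mathcal L_{a_j+u_j}-\mathcal L_{a_j})\Big)^2
=\frac{e^2}{I^2}\sum_{j,j'}e^{\langle a_j,a_{j'}\rangle}\big(e^{\langle u_j,u_{j'}\rangle}-1\big).
\]
Only the terms with $|j-j'|\le1$ are nonzero, and there are at most $3I$ of them. By \eqref{cond} and \eqref{rates},
\[
0\le\langle a_j,a_{j'}\rangle\le n\bar\varepsilon^2\le I^{-2},\qquad|\langle u_j,u_{j'}\rangle|\le I\zeta\le1 .
\]
Each nonzero term therefore equals $\langle u_j,u_{j'}\rangle+O(\zeta/I+I^2\zeta^2)$. The leading terms sum to the squared norm of
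\[
\sum_ju_j=\tfrac12m^2v\,(e_{j_0+I}-e_{j_0}),
\]
which is at most $\zeta$ by \eqref{rates}. The errors total $O(\zeta+I^3\zeta^2)=O(\zeta)$. Together with Step 3, this proves \eqref{hell}.

\emph{Step 5: fixed sample sizes.} Let $E$ be the event that there are at least $m$ $X$-points and at least $n$ $Y$-points. Its probability is the same under both hypotheses, because the law of $Z$ is the same. By \eqref{rates} and Chebyshev's inequality, the one-point clusters alone ensure $\Pb(E)\ge1/2$.

Let $\Pi_0,\Pi_1$ be the conditional laws of $(\mu,\nu)=(\mu^\circ/Z,\nu^\circ/Z)$ given $E$. On $E$, select $m$ of the $X$-points and $n$ of the $Y$-points at random, in random order. Given the intensities and the counts, the selection has law $\mu^{\otimes m}\otimes\nu^{\otimes n}$. Conditioning on $E$ multiplies $H^2$ by at most two. So the two fixed-size mixtures satisfy $H^2\lesssim\zeta/I^2+\zeta'$.

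\emph{Step 6: separation.} Given $E$, Markov's inequality gives $N\le128n/\delta$ with probability at least $1-\delta$. In that case $Z\le129/\delta$. Each mask lies in one box of $\Bc_{j_0}$, so by \eqref{cond} at least half of the boxes $A\in\Bc_j$ meet no mask. For such a box, $\mu$ vanishes on $A^{-\sigma_A}$, while $\nu$ has density $\varepsilon_j/Z$ there. A fixed fraction of that mass is at distance $\gtrsim2^{-j/d}$ from the support of $\mu$. Hence
\begin{equation}\label{sep}
W_p^p(\mu,\nu)\gtrsim\delta\,\varepsilon_j2^{-jp/d}.
\end{equation}

\emph{Step 7: choice of parameters.} Let $D$ be a large constant depending on $\delta$.

Suppose $d>2p$. If $n>M^2$, Step 1 suffices. Otherwise take $I=1$, $DM\sqrt n\le2^{j_0}<2DM\sqrt n$ and $v=2^{-j_0}$. Then $\varepsilon_{j_0}=1$, $\bar\varepsilon=0$ and $2^{j_0}\ge Dn$. Also
\[
\zeta\le\eta/D^2,\qquad\zeta'\le D^{-3}\eta^{3/2}mn^{-3/2}\le\eta/D^3 .
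\]
For large $D$, \eqref{cond} holds and $H^2\le\delta\eta$. By \eqref{sep}, $W_p^p\ge c_\delta(M\sqrt n)^{-p/d}$.

Suppose $d=2p$. Step 1 suffices if $n>\log^2(eM)$, or if $M$ is below a threshold depending on $\delta$. Otherwise take
\[
I=j_0=\lfloor\tfrac14\log_2M\rfloor,\qquad v=\frac I{DM\sqrt n}.
\]
Then $\varepsilon_j^2\le IM^{-1/2}$, $\zeta=I^2\eta/D^2$ and $\zeta'=\zeta m^2/(n2^{j_0})$. Here $\eta=m^2/M^2$, and $m,n,I$ are $O(\log^2M)$. So, for $M$ above the threshold, \eqref{cond} holds and $\zeta'\le\zeta/I^2$. Thus $H^2\lesssim\eta/D^2$, and $H^2\le\delta\eta$ for large $D$. Since $p/d=1/2$, \eqref{sep} gives, for every value of $j$,
\[
W_p^p\gtrsim\delta\sqrt v\ge c_\delta(M\sqrt n)^{-1/2}\sqrt{\log(eM)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Apply Lemma~\ref{priors} independently at each client, with $\eta_k$ from \eqref{fixed} and a small parameter $\delta'$. The two laws of the full data satisfy $H^2\le\delta'\sum_k\eta_k=\delta'$. So a level-$\alpha$ test has average power at most $\alpha+\sqrt{\delta'}$ under the alternative prior.

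Let $\mathcal K$ be the set of clients at which the separation in Lemma~\ref{priors} holds. By Markov's inequality, $\sum_{k\in\mathcal K}\eta_k\ge1/2$ with probability at least $1-2\delta'$. On that event, \eqref{fixed} gives $\ITD^p\ge c_{\delta'}R_0/2\ge c_{\delta'}R/4$. The infimum of the power over that event is at most $\alpha+\sqrt{\delta'}+2\delta'$. Choose $\delta'$ so that $\sqrt{\delta'}+2\delta'<\min\{\delta,1\}$.
\end{proof}

\section{Proof of Corollary~\ref{cons}}

By H\"older's inequality, the supremum of $\sum_kw_km_k^{-1/2}\eta_k^{1/4}$ over allocations is $\Gamma^{3/4}$. With $a=\min\{1/4,p/d\}$, we have $M^{-1/2}\le r(M,n)\lesssim M^{-a}$. Jensen's inequality then gives $\Gamma^{3/4}\le R\lesssim\Gamma^{3a/2}$. Thus $R\to0$ exactly when $\Gamma\to0$, and the second assertion follows from Theorem~\ref{main}(ii).

For the first, let $\phi$ be the map into the cube, and let $\ITD_\phi$ be the distance between the transformed laws. For $t>0$, distinguishing whether $\max\{|x|,|y|\}\le t$ gives
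\[
|x-y|^p\le\pi^p(1+t^2)^p|\phi(x)-\phi(y)|^p+2^pt^{p-q}(|x|^q+|y|^q).
\]
Since $\phi$ is injective, couplings of the transformed laws pull back to couplings of the original laws. Hence $\ITD^p\le\pi^p(1+t^2)^p\,\ITD_\phi^p+2^pt^{p-q}C_0$. Choose $t$ so that the last term is at most $\varepsilon^p/2$. Then $\ITD_\phi$ is bounded below uniformly, and Theorem~\ref{main}(i) applies. \qed

\end{document}
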